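# Partitioning versus Identification of Many Users over Noisy Boolean Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Out of $N$ users, $K$ are active. They transmit non-adaptively over a Boolean channel with both misses and false alarms, and must agree on a partition with one active user per block. We study $K\to\infty$ with $\ln(N/K)/\ln K\to h\in(0,\infty]$.

Suppose misses are no more likely than false alarms, as on the binary symmetric channel. We determine to first order the least number of transmissions per user, for every $h$ and over all transmission matrices. It equals the cost of identifying $K$ users among $\min\{N,K^2\}$. We prove the same for the number of slots in two cases: over all matrices when $h\le h_0$, and for every $h$ over matrices in which no two slots share many users. The constant $h_0<1$ is explicit and tends to 1 at high noise. Below these thresholds the error probability tends to 1.

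The equivalence can fail for other noise. If the miss probability is at most $1/10$ and false alarms are rare enough, then at $N=K^2$ partitioning needs fewer slots, by a constant factor, than any non-adaptive group testing scheme.

**Index Terms**—partition information, group testing, noisy Boolean channel, strong converse

## I. Introduction

Users who want to share a channel without collisions need an order in which to speak. Learning who is active provides one, but seems to be more than is needed. Wu, Wei, Wang, Vaidyanathan and Yuan [1], [2] proposed asking only for a partition, in the hope that it would be cheaper. This paper compares the two costs when many users are active.

**The Partition Problem:** A uniformly random set of $K$ out of $N$ users is active. From the common channel output, the $N$ users must be divided into $K$ blocks with one active user in each. *Identification*, or group testing, asks for the active set itself.

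**The Channel:** A slot is busy if some active user transmits in it, and idle otherwise. An idle slot outputs 1 with probability $q_{10}$ (a false alarm). A busy slot outputs 0 with probability $q_{01}$ (a miss). The noise is independent across slots. Throughout, $q_{01},q_{10}>0$ are fixed and $q_{01}+q_{10}<1$.

**Approach and Main Results:** For fixed $K$, users can share codewords, which removes the dependence on $N$ (compare the brute force method of [2]). We therefore let $K\to\infty$, with $\ln(N/K)/\ln K\to h>0$. Sharing codewords reduces partitioning to identification among about $K^2$ users. The question is whether anything more can be saved.

1. If $q_{01}\le q_{10}$, no matrix saves transmissions to first order (Theorem 1).
2. If $q_{01}\le q_{10}$, no matrix saves slots to first order when $h\le h_0$, and no low-overlap matrix does so for any $h$ (Theorem 2).
3. If $q_{01}\le1/10$, $q_{10}$ is small enough and $h\ge1$, a clustered code does save slots (Theorems 3 and 4).

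For $h>h_0$ and unrestricted matrices, we only place the slot threshold between two explicit constants.

A converse for identification needs just one competing active set. That is not enough here, because confusing a user with an inactive member of its own block is harmless. The main new step is a dichotomy. If many codewords are similar, one active user can hide behind another. If few are, the false candidates are spread over too many blocks.

**Prior Work:** Hajek [3] showed that describing a valid partition takes about $K$ nats; see also Kang and Yu [4]. The paper [1] treats the noisy channel for $K=2$, with a converse for one ensemble and one decoding analysis. Chlebus, De Marco and Talo [5] found the order $K\log K$ for naming users with adaptive noiseless beeps.

The threshold for noiseless group testing is due to Coja-Oghlan et al. [6]. With noise, Coja-Oghlan et al. [7] and Chen and Scarlett [8] found the threshold for constant and near-constant column designs, and left the converse for arbitrary designs open. Hintze et al. [9] settled the case $K=\Theta(N)$.

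We borrow several ideas. Trimming the design and using positive correlation of masking come from [6], [9], [10]. The information-density decoder follows Scarlett and Cevher [11]. The plain code in Appendix D is a variant of those in [7], [8], and we claim no novelty for its rate.

Section II gives the model and Section III the converse method. Sections IV and V state the results, Section VI compares them, and Section VII concludes. The proofs are in the appendices.

## II. System Model and Threshold Constants

### A. Formulation

Put $L=\ln K$ and $\bar h=\min\{h,1\}$. A transmission matrix $\mathbf X$ gives each user a subset of the $T$ slots. We write $x$ for a user and also for its set of slots. Different users may have equal sets. Let $P_t$ be the set of users assigned slot $t$, and let $w=N^{-1}\sum_x|x|$ be the number of transmissions per user.

The decoder knows $\mathbf X$, $K$ and the output. Its error probability $P_e$ is averaged over the active set and the noise. "With high probability" (w.h.p.) means with probability $1-o(1)$.

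We call $\mathbf X$ *low-overlap* if
$$|P_t\cap P_{t'}|\le \frac{N}{KL^7}\qquad\text{for all }t\ne t'.$$
Bernoulli and constant column designs with $T=\Theta(KL)$ and density $\Theta(1/K)$ are low-overlap w.h.p.

### B. The constants

Let $W_0$ and $W_1$ be the output laws of an idle and a busy slot. Define
$$\beta(\lambda)=-\ln\sum_yW_0(y)^{1-\lambda}W_1(y)^\lambda,\qquad 
\Phi(\theta)=\max_{d>0}\ -d\ln\big(1-e^{-d}(1-e^{-\theta})\big).$$
The function $\beta$ is strictly concave and vanishes at 0 and 1. The two threshold constants are
$$D(h)=\min_{0<\lambda<1}\frac{1+(1-\lambda)h}{\beta(\lambda)},\qquad 
C(h)=\min_{0<\lambda<1}\frac{1+(1-\lambda)h}{\Phi(\beta(\lambda))}.$$
Let $\lambda_1$ attain $D(1)$, put $\theta_1=\beta(\lambda_1)$, and set
$$\rho_1=\frac{\theta_1\Phi'(\theta_1)}{\Phi(\theta_1)},\qquad 
h_0=\frac{\rho_1}{1+(1-\lambda_1)(1-\rho_1)}.$$
Finally, $I(d)$ denotes the mutual information of a slot that is idle with probability $e^{-d}$.

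**Lemma 1.**

(a) $\Phi$ is smooth, increasing and strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=1/e$. The maximizing $d$ lies in $[\ln2,1]$. The ratio $\Phi(\theta)/(1-e^{-\theta})$ is nondecreasing and at most $\ln^22$.

(b) If $q_{01}\le q_{10}$, then $\beta(1-\lambda)\ge\beta(\lambda)$ for $\frac12\le\lambda\le1$.

(c) For every finite $h>0$ there are $n>0$ and $b\in(0,1)$ such that, for $\theta\ge0$ and $0\le\lambda\le1$,
$$C(h)\Phi(\theta)\le b+n\theta,\qquad n\beta(\lambda)\le1-b+(1-\lambda)h.\tag{1}$$
If $h\le h_0$, then $h\le1-b$.

(d) If $q_{01}\le q_{10}$ and $d\in[\ln2,1]$, then $\Phi(\beta(\lambda))\le(2-\lambda)I(d)$.

The proof is in Appendix A. By (a), $0<h_0<1$, and $h_0\to1$ as $\max_\lambda\beta(\lambda)\to0$.

## III. An Exchange Approach to the Converse

### A. Sparse systems

Every converse below begins by revealing the states of most users. What remains is a sequence of systems of the following kind.

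There is a set $\mathcal X$ of users. Each belongs to the active set $S$ independently with probability $p$, and $\kappa=p|\mathcal X|\to\infty$. An environment $\omega$, independent of $S$, erases some slots. The decoder sees $\omega$, the unerased outputs $y$, and $|S|$. A partition decoder labels $\mathcal X$ with $|S|$ labels, and succeeds if the labels on $S$ are distinct.

Call $x,x'$ *adjacent*, written $x\sim x'$, if they are the same user or share a slot. The system is *sparse* if the following hold uniformly.

- **(S1)** $p\,|\{x':x'\sim x\}|=o(1)$ and $|x|\le(\ln\kappa)^{O(1)}$.
- **(S2)** There are numbers $u_t$, and events $\mathcal C_x$ determined by $\omega$, with this property. Each erasure pattern on $x\cup x'$ occurs together with $\mathcal C_x\cap\mathcal C_{x'}$ with at most $1+o(1)$ times the probability it has when the slots survive independently with probabilities $u_t$. For $x=x'$ the ratio equals $1+o(1)$.

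Without erasures, (S2) holds with $u_t=1$.

Revealing the states of some users, and deleting the slots of those found active, cannot lower the best success probability. The decoder can regenerate the deleted outputs, run the old decoder, and discard the labels of the revealed active users.

### B. A failure criterion

For a set $B$ of slots put
$$\psi_B(\lambda)=-\sum_{t\in B}\ln\big(1-u_t+u_te^{-\beta(\lambda)}\big).$$

**Proposition 1.** *Consider a sparse system, a constant $\delta>0$, and $\sigma$ with $\kappa^{-O(1)}\le\sigma\le1$. Suppose that*
$$\psi_x(\lambda)\le(1-\delta)\ln\kappa+(1-\lambda)\ln(1/\sigma)\qquad(x\in\mathcal X,\ 0\le\lambda\le1).\tag{2}$$

*(a) If $\sigma\ge p$, every identification decoder fails w.h.p.*

*(b) If $q_{01}\le q_{10}$ and $\sigma\ge\max\{p,1/\kappa\}$, every partition decoder fails w.h.p.*

The proof is in Appendix B. The term $1/\kappa$ in (b) is the source of the cutoff at $N=K^2$.

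## IV. Main Result: Thresholds for $q_{01}\le q_{10}$

**Theorem 1 (transmissions).** *Let $q_{01}\le q_{10}$, $h\in(0,\infty]$ and $\xi>0$.*

*(a) Partitioning with $P_e\to0$ is possible with $w\le(D(\bar h)+\xi)\ln K$ and $T=O(K\ln K)$.*

*(b) If $w\le(D(\bar h)-\xi)\ln K$, then $P_e\to1$ for every matrix, every $T$ and every partition decoder.*

**Theorem 2 (slots).** *Let $q_{01}\le q_{10}$, $h\in(0,\infty]$ and $\xi>0$.*

*(a) Partitioning with $P_e\to0$ is possible with a low-overlap matrix and $T\le(C(\bar h)+\xi)K\ln K$.*

*(b) If $T\le(C(\min\{h,h_0\})-\xi)K\ln K$, then $P_e\to1$ for every matrix and every partition decoder.*

*(c) If $T\le(C(\bar h)-\xi)K\ln K$, then $P_e\to1$ for every low-overlap matrix and every partition decoder.*

For $h\le1$, the schemes in both parts (a) identify the active users. The proofs are in Appendices C and D. The converses run as follows.

1) Suppose many scattered inactive users look exactly as active as some active users do. Adding $r$ of them at random to $S$ barely changes the joint law of $S$ and the output. They fall into the $r$ vacant blocks with probability at most about $r!/r^r$.

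2) Apply this to users whose codewords are mostly covered by one active user. Either partitioning fails, or we obtain a bound on the number of codewords at each distance from a typical codeword.

3) Apply it again to users with weak evidence. When $q_{01}\le q_{10}$, the bound from step 2 is what the second moment method needs to show that these candidates are scattered.

## V. A Strict Gain when False Alarms Are Rare

A comparison with group testing needs a converse for identification over all matrices. Proposition 1(a) supplies one.

**Theorem 3 (identification).** *Let $h'$ be finite with $0<h'\le h$, and let $\xi>0$. If $T\le(C(h')-\xi)K\ln K$ or $w\le(D(h')-\xi)\ln K$, then every non-adaptive identification scheme fails w.h.p. No order between $q_{01}$ and $q_{10}$ is assumed.*

**Theorem 4 (separation).** *For each $q_{01}\in(0,1/10]$ there is $\bar q>0$ with the following property. If $0<q_{10}<\bar q$ and $h\ge1$, there is a constant $C'<C(1)$ such that partitioning with $P_e\to0$ is possible with $T\le C'K\ln K$.*

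The code groups its codewords into $K^\alpha$ clusters, with $\alpha<2$. Each cluster draws on a small pool of slots, so false alarms need to be controlled only once per cluster. A user who is alone in its cluster need only be detected. Only the few users who share a cluster must be identified. The proof is in Appendix D.

## VI. Comparison

The table gives rounded values for the symmetric channel $q_{01}=q_{10}=q$ used for the comparison in [1].

| $q$ | $h_0$ | $C(h_0)$ | $C(1)$ | $D(1)$ |
|---|---|---|---|---|
| 0.01 | 0.42 | 3.4 | 4.1 | 0.9 |
| 0.10 | 0.79 | 8.5 | 9.1 | 2.9 |
| 0.25 | 0.94 | 28.3 | 28.8 | 10.1 |

On this channel, partitioning and group testing have the same slot threshold when $h\le h_0$, and the same transmission threshold when $h\le1$. For $h>1$ the cost of group testing keeps growing, by Theorem 3. Partitioning never needs more than $(C(1)+o(1))K\ln K$ slots.

Theorem 4 shows that partitioning can also win at $N=K^2$, where sharing codewords gives nothing. The gain we prove is small, but it shows that the hypothesis on the noise is needed for the equivalence with group testing.

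## VII. Conclusion

For $q_{01}\le q_{10}$, we found the first-order number of transmissions needed to partition many users. We found the number of slots for $h\le h_0$, and for all $h$ among low-overlap matrices. In these cases partitioning costs as much as identification among $\min\{N,K^2\}$ users. Under the conditions of Theorem 4 it costs strictly less.

Two questions remain. We do not know whether Theorem 2(c) holds without the overlap condition. We also do not know the exact threshold when $q_{01}>q_{10}$.

## Appendix A: Proof of Lemma 1

(a) Put $z=1-e^{-\theta}$, $v=ze^{-d}$ and $g(v)=-\ln(1-v)/v$. The maximum is interior, and stationarity gives
$$d=d(v):=(1-v)g(v),\qquad z=ve^{d(v)}.$$
For $v>\frac12$ this would give $z>1$, because then $-(1-v)\ln(1-v)>-v\ln v$. On $(0,\frac12]$ the power series give $0<-d'\le0.78$, $g\ge1$ and $0<g'\le1.23$. So $z$ increases with $v$ from 0 to 1, the maximizer is unique, and $d\in[\ln2,1]$.

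The envelope formula gives $\Phi'(\theta)=g(v)(e^{-d(v)}-v)$. The second factor starts at $1/e$ and has derivative at most $0.39-1$. The product therefore has derivative at most $1.23/e-0.61<0$ in $v$. Finally, $\Phi$ is a maximum of convex functions of $z$ that vanish at 0, and it equals $\ln^22$ at $z=1$.

(b) Put $A=\ln\frac{1-q_{01}}{q_{10}}$, $B=\ln\frac{1-q_{10}}{q_{01}}$ and $s=\lambda-\frac12$. Then
$$e^{-\beta(\lambda)}-e^{-\beta(1-\lambda)}=(1-q_{01}-q_{10})\left(\frac{\sinh sA}{\sinh(A/2)}-\frac{\sinh sB}{\sinh(B/2)}\right).$$
The first ratio is nonincreasing in $A$, since $t\coth t$ is increasing. The hypothesis gives $A\le B$.

(c) Let $\lambda_*$ attain $C=C(h)$ and put $\theta_*=\beta(\lambda_*)$. Let $b+n\theta$ be the tangent to $C\Phi$ at $\theta_*$. This gives the first inequality and $n,b>0$.

We have $C\Phi(\beta(\lambda))\le1+(1-\lambda)h$, with equality at $\lambda_*$. Hence
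$$n\beta'(\lambda_*)=-h,\qquad n\beta(\lambda_*)=1-b+(1-\lambda_*)h.$$
Concavity of $\beta$ gives the second inequality, and strictness at $\lambda=1$ gives $b<1$. Moreover,
$$1-b-h=n\big[\beta(\lambda_*)+(2-\lambda_*)\beta'(\lambda_*)\big].$$
The bracket is decreasing in $\lambda_*$ and vanishes at $\lambda_1$. So it suffices to show that $\lambda_*\le\lambda_1$.

With $\Psi=\Phi\circ\beta$, the function $-h\Psi-(1+(1-\lambda)h)\Psi'$ is increasing and vanishes at $\lambda_*$. Since $\Psi'(\lambda_1)=-\rho_1\Psi(\lambda_1)/(2-\lambda_1)$, it is nonnegative at $\lambda_1$ exactly when $h\le h_0$.

(d) The function $z(\lambda)=1-e^{-\beta(\lambda)}$ is concave and $z(1)=0$. So $z(\lambda)\le2(1-\lambda)z(\frac12)$ for $\lambda\le\frac12$. By (b) and concavity, $z(\lambda)\le z(\frac12)$ for $\lambda\ge\frac12$. With (a), this gives $\Phi(\beta(\lambda))\le(2-\lambda)z(\frac12)\ln^22$.

Binary entropy is at most $2\ln2\sqrt{t(1-t)}$ [14], so $I(\ln2)\ge z(\frac12)\ln2$. Concavity in the input law gives $I(d)\ge2e^{-d}I(\ln2)$. Now use $2/e>\ln2$. ∎

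## Appendix B: Proof of Proposition 1

Let $\ell_B$ be the product of $W_1(y_t)/W_0(y_t)$ over the unerased $t\in B$. All sets $B$ below are subsets of codewords, so these ratios lie in a common set of $\kappa^{o(1)}$ values.

Let $\mathbb P_0$ be the law with independent erasures and all slots idle. Put
$$\pi_B(s)=\mathbb P_0(\ell_B=s),\qquad \Gamma_B(m)=\min_{0\le\lambda\le1}m^\lambda e^{-\psi_B(\lambda)}.$$
Note that $\mathbb E_0\ell_B^\lambda=e^{-\psi_B(\lambda)}$. The function $\Gamma_B$ is nondecreasing, with $\Gamma_B(m)\le m$ and $\Gamma_B(2m)\le2\Gamma_B(m)$. By (2) at $\lambda=\frac12$, we have $\sum_{t\in B}u_t=O(\ln\kappa)$.

### A. Two likelihood estimates

**Lemma 2.** *(a) For every $m>0$, some $s$ satisfies $\pi_B(s)\min\{1,ms\}\ge\kappa^{-o(1)}\Gamma_B(m)$, uniformly in $B$ and $m$.*

*(b) If $q_{01}\le q_{10}$ and $m\le1$, every $s$ satisfies $\pi_B(s)\min\{m,\sqrt{ms}\}\le\Gamma_B(m)$.*

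*Proof.* (a) Let $\lambda$ attain $\Gamma_B(m)$, and tilt $\mathbb P_0$ by $\ell_B^\lambda$. Under the tilt, $Z=\ln(m\ell_B)$ has variance $O(\sum u_t)=O(\ln\kappa)$. Its mean is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. Chebyshev's inequality gives
$$\mathbb E_0\min\{1,m\ell_B\}=\Gamma_B(m)\,\mathbb E_{\rm tilt}\min\{e^{-\lambda Z},e^{(1-\lambda)Z}\}\ge\Gamma_B(m)e^{-O(\sqrt{\ln\kappa})}.$$
Divide by the number of values of $\ell_B$.

(b) For $\lambda\le\frac12$, the minimum is at most $\min\{1,\sqrt{ms}\}\le(ms)^\lambda$, and $\pi_B(s)s^\lambda\le e^{-\psi_B(\lambda)}$. For $\lambda\ge\frac12$, it is at most the weighted geometric mean
$$m^{2\lambda-1}(\sqrt{ms})^{2-2\lambda}=m^\lambda s^{1-\lambda}.$$
By Lemma 1(b), $\pi_B(s)s^{1-\lambda}\le e^{-\psi_B(1-\lambda)}\le e^{-\psi_B(\lambda)}$. ∎

### B. The exchange lemma

**Lemma 3.** *In a sparse system, fix $\mathcal Y\subseteq\mathcal X$ and $s>0$. Put $\bar U=\sum_{x\in\mathcal Y}\pi_x(s)$, and suppose that $ps\bar U\to\infty$.*

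*(a) If $\bar U\to\infty$, identification fails w.h.p.*

*(b) Partitioning fails w.h.p. if*
$$\sum_{x,x'\in\mathcal Y,\ x\sim x'}\mathbb P_0(\ell_x=\ell_{x'}=s)=o(\bar U^2).\tag{3}$$

*Proof.* Call $x\in\mathcal Y$ a *candidate* for $S$ if $\mathcal C_x$ holds, $\ell_x=s$, and no member of $S$ is adjacent to $x$. Call $x\in S$ *removable* if it is a candidate for $S\setminus\{x\}$. Let $U$ count the candidates and $R$ the removable users.

By (S1) and (S2), $\mathbb EU=(1+o(1))\bar U$. The expected number of ordered non-adjacent pairs of candidates is at most $(1+o(1))\bar U^2$.

Adding a candidate to $S$ multiplies the probability of $(S,\omega,y)$ by $\nu=sp/(1-p)$. Hence
$$\mathbb ER=\nu\,\mathbb EU,\qquad \mathbb ER(R-1)\le(1+o(1))\nu^2\bar U^2.$$
Since $\nu\bar U\to\infty$, it follows that $R/(\nu\bar U)\to1$ in mean square.

(a) Given $(S,\omega,y)$, at most one candidate completes $S$ to the set decoded from $(\omega,y,|S|+1)$. So $\mathbb E[R\,\mathbf 1_{\rm success}]\le\nu$, and the success probability is at most $2/\bar U+o(1)$.

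(b) By (3) and (S2), $U/\bar U\to1$ in mean square. Consider the move that adds a uniformly random candidate, if there is one, and keeps $\omega$ and $y$. Weighting each candidate by $1/\bar U$ instead of $1/U$ changes the resulting measure by at most $\mathbb E|1-U/\bar U|=o(1)$. The reweighted measure has density $R/(\nu\bar U)$ with respect to the original law. So the move preserves the law of $(S,\omega,y)$ up to $o(1)$ in total variation.

Make the move $r$ times, with $r$ fixed. The success probability changes by $o(1)$. By (3), $r$ independent uniform candidates for the original $S$ are pairwise non-adjacent w.h.p. The added users can therefore be coupled to equal them w.h.p.

The labelling decoded from $(\omega,y,|S|+r)$ does not depend on which users were added. Success requires that $S$ leave exactly $r$ labels vacant and that the new users take one each. By the arithmetic–geometric mean inequality, this has probability at most $r!/r^r+o(1)$. Since $r$ is arbitrary, the claim follows. ∎

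### C. Many similar codewords

In this subsection and the next, assume the hypotheses of Proposition 1(b), and put $\varepsilon=\kappa^{-1+\delta/4}$.

Give each pair of distinct adjacent users a *class*: the largest $m\in\{1,\frac12,\frac14,\dots\}$ with
$$\Gamma_{x\setminus x'}(m)\le\varepsilon\quad\text{and}\quad\Gamma_{x'\setminus x}(m)\le\varepsilon.\tag{4}$$
There are $O(\ln\kappa)$ classes, since $\Gamma_B(m)\le m$.

For each class $m<1$, take a maximal graph $H_m$ of class-$m$ pairs with all degrees at most $M=\lceil m/p\rceil$. Call a user *saturated* in $H_m$ if its degree is $M$. Passing to subsequences, we may treat two cases separately.

Suppose first that some $H_m$ saturates at least $|\mathcal X|/\ln^2\kappa$ users. By maximality of the class, each of its edges can be oriented $x\to x'$ so that $\Gamma_{x'\setminus x}(pM)\ge\varepsilon/2$.

Apply Lemma 2(a) to each edge. Keep the most common value of $s$ and the most common dyadic range $[\pi_*,2\pi_*]$ of $\pi_{x'\setminus x}(s)$. A random split of the users into tails and heads keeps a quarter of these edges on average. We obtain a split and a set of $\kappa^{-o(1)}|\mathcal X|M$ edges from tails to heads, with
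$$\pi_*\min\{1,pMs\}\ge\kappa^{-o(1)}\varepsilon.\tag{5}$$

Reveal all tails. Let $\mathcal Y$ consist of the heads $x'$ of those edges $x\to x'$ for which $x$ is the only active tail adjacent to $x'$.

The number of edges with an active tail has mean $\kappa^{1-o(1)}M$, and variance at most $M$ times its mean. By (S1), a second active tail spoils only an $o(1)$ fraction of them in expectation. So $|\mathcal Y|\ge\kappa^{1-o(1)}M$ w.h.p.

Count separately the pairs that come from one tail and from two tails. The expected number of adjacent ordered pairs in $\mathcal Y$ is then at most
$$\kappa M^2+|\mathcal X|\cdot o(1/p)\cdot(pM)^2\le2\kappa M^2.$$
So w.h.p. there are at most $\kappa M^2\ln\kappa$ such pairs.

After the slots of the active tails are deleted, each $x'\in\mathcal Y$ has slot set $x'\setminus x$. By (5), $ps\bar U\ge\kappa^{\delta/4-o(1)}$. The left side of (3), divided by $\bar U^2$, is at most
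$$\frac{2\pi_*\kappa M^2\ln\kappa}{|\mathcal Y|^2\pi_*^2}\le\kappa^{-\delta/4+o(1)}.$$
Lemma 3(b) shows that partitioning fails.

### D. Few similar codewords

In the other case, all but $o(|\mathcal X|)$ users are unsaturated in every $H_m$. By maximality, a class-$m$ pair of such users belongs to $H_m$. So each of them has fewer than $m/p$ unsaturated class-$m$ neighbours. For $m=1$ the same bound follows from (S1).

By (2), $\Gamma_x(\sigma)\ge\sigma\kappa^{-1+\delta}$. Lemma 2(a) and the pigeonhole principle give a value $s$ and a set $\mathcal Y$ of $\kappa^{-o(1)}|\mathcal X|$ unsaturated users with
$$\pi_x(s)\min\{1,\sigma s\}\ge\sigma\kappa^{-1+\delta-o(1)}.$$
In particular,
$$s\pi_x(s)\ge\varepsilon,\qquad ps\bar U\ge\kappa^{\delta-o(1)},\qquad \bar U\ge(\sigma/p)\kappa^{\delta-o(1)}.\tag{6}$$

Take a class-$m$ pair in $\mathcal Y$, and put $A=x\setminus x'$ and $B=x'\setminus x$. Then
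$$\mathbb P_0(\ell_x=\ell_{x'}=s)=\sum_v\pi_A(v)\,\pi_B(v)\,\pi_{x\cap x'}(s/v).$$
By (4) and Lemma 2(b), every term is at most $(\varepsilon/m)\pi_x(s)$, as follows.

- If $v\ge m$, then $\pi_B(v)\le\varepsilon/m$. The other two factors have product at most $\pi_x(s)$.
- If $v<m$, then $\pi_A(v)\pi_B(v)\le\varepsilon^2/(mv)$. Markov's inequality gives $\pi_{x\cap x'}(s/v)\le v/s$. The term is at most $\varepsilon^2/(ms)$, and (6) applies.

Sum over values, neighbours and classes, and add the terms with $x=x'$. Since $\sigma\ge\max\{p,1/\kappa\}$, the left side of (3) is at most
$$\bar U\big(1+\kappa^{o(1)}\varepsilon/p\big)\le\bar U(\sigma/p)\kappa^{\delta/4+o(1)}=o(\bar U^2).$$
Lemma 3(b) completes the proof of part (b).

For part (a), choose $\mathcal Y$ in the same way from all of $\mathcal X$. Then (6) and Lemma 3(a) suffice. ∎

## Appendix C: Proofs of the Necessary Conditions

Take $h'=\bar h$ for Theorems 1(b) and 2(c), $h'=\min\{h,h_0\}$ for Theorem 2(b), and the given $h'$ for Theorem 3. For some fixed $\rho<1$ we have either $w\le\rho^2D(h')L$ or $T\le\rho^2C(h')KL$.

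Let $\delta\in(0,h'/2)$ be a small constant. In each case we reduce to a sparse system with $p=K/N$ and
$$\kappa\ge K^{1-b-\delta-o(1)},\qquad\psi_x(\lambda)\le(\rho+o(1))\big(1-b+(1-\lambda)h'\big)L.\tag{7}$$
Here $b<1$ does not depend on $\delta$, and $h'\le1-b$ whenever the task is partitioning.

This is enough. Take $\sigma=K^{-h'+2\delta}$ and $5\delta<(1-\rho)(1-b)$. Then (2) holds and $\sigma\ge p$. For partitioning we also have $\sigma\ge1/\kappa$. Proposition 1 applies.

### A. Reduction to a small population

Call a slot *crowded* if $|P_t|>L^2N/K$. There are $O(KL)$ crowded slots. From now on, $x$ denotes only the uncrowded slots of a user.

Let $\mathcal N_0$ be the set of users with $|x|\le L^4$. Since $\sum_x|x|=O(NL^3)$, it contains $(1-o(1))N$ users. Each of them shares a slot with at most $L^6N/K$ users. Put $d_t=(K/N)|P_t\cap\mathcal N_0|$.

Call $x\in\mathcal N_0$ *cheap* if
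$$|x|\le\rho D(h')L\quad\text{(transmissions)},\qquad\sum_{t\in x}1/d_t\le\rho C(h')L\quad\text{(slots)}.$$
We have $\sum_{x\in\mathcal N_0}\sum_{t\in x}1/d_t\le TN/K$. So in either case Markov's inequality gives $\Omega(N)$ cheap users.

Form $\mathcal X$ by keeping each cheap user with probability $K^{-\delta}$. By Chernoff's bound, some outcome has all of these properties:

- $|\mathcal X|=\Theta(NK^{-\delta})$, and (S1) holds.
- $\mathcal X$ contains an $o(1)$ fraction of the users of each crowded slot.
- In the slot case, $\mathcal X$ contains an $o(1)$ fraction of $P_t\cap\mathcal N_0$ for each slot $t$ of a cheap user.

Drawing $j$ balls with or without replacement from a two-colour urn of $N$ balls gives laws within $4j/N$ in variation [13]. So at a cost of $o(1)$, the users of $\mathcal X$ are active independently with probability $p$.

Let $S_0$ contain each user outside $\mathcal X$ independently with probability $(K-K^{2/3})/N$. This is the environment, and it erases the slots that it uses. W.h.p. $|S_0|+|S|\le K$. A decoder that knows $S_0$ and $|S|$ can add random outside users to reach $K$, simulate their slots, and run the original decoder. So it suffices to prove failure in this model.

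W.h.p. all crowded slots are erased, so we delete them. We also condition on $S_0\setminus\mathcal N_0$ and delete its slots.

In the slot case, a remaining slot of a user in $\mathcal X$ survives with probability $e^{-(1+o(1))d_t}$. Redefine $d_t$ so that this probability is $u_t=e^{-d_t}$. The definition of $\Phi$ gives, for all $\theta\ge0$,
$$f_x(\theta):=-\sum_{t\in x}\ln(1-u_t+u_te^{-\theta})\le(\rho+o(1))C(h')\Phi(\theta)L.\tag{8}$$

### B. Transmissions

Condition on $S_0$ and delete the erased slots. Then $u_t=1$ and $\psi_x(\lambda)\le\rho D(h')\beta(\lambda)L$. This gives (7) with $b=0$.

### C. Slots, low-overlap matrices

Inequality (8) at $\theta=\beta(\lambda)$ gives (7) with $b=0$. It remains to check (S2).

Let $\mathcal C_x$ be the event that no user of $S_0$ has two slots in $x$, and put $J=x\cup x'$. Cheapness and $d_t=O(L^2)$ give $\sum_{t\in J}(1+1/d_t)=O(L^3)$.

Users whose only slot in $J$ is $t$ erase it with probability $1-e^{-a_t}$, independently over $t$. Low overlap gives $0\le d_t-a_t=O(L^{-4})$. So replacing every $d_t$ by $a_t$ changes the product probability of a pattern by a factor $1+O(1/L)$.

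With probability $1-O(L^6L^{-7})$, independently of these users, no user of $S_0$ has two slots in $J$. This proves (S2) for $x=x'$.

On $\mathcal C_x\cap\mathcal C_{x'}$, each user of $S_0$ has at most two slots in $J$. Each two-element trace occurs with probability at most $L^{-7}$, independently of the others. Summing over sets of such traces multiplies the bound for a pattern by at most
$$\prod_{\{t,t'\}\subseteq J}\left(1+\frac{L^{-7}}{(1-e^{-a_t})(1-e^{-a_{t'}})}\right)=1+O(1/L).$$

### D. Slots, arbitrary matrices

Take $n$ and $b$ from Lemma 1(c), applied to $h'$. Let $Z_x$ be the number of surviving slots of $x$. Put $\mu=\rho nL$ and $n_0=\lfloor\mu+2\sqrt\mu\rfloor$. We claim that
$$\mathbb P(Z_x\le n_0)\ge K^{-b-o(1)}.\tag{9}$$

First consider the sum $Z_x^*$ of independent indicators with the same means. If its mean is at most $\mu$, use Chebyshev's inequality. Otherwise tilt by $e^{-\theta Z_x^*}$ so that the mean is $\mu$. Concavity gives $\theta\mu\le f_x(\theta)=O(L)$, so $\theta=O(1)$. The tilted variance is at most $\mu$. By (8) and (1),
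$$\mathbb P(Z_x^*\le n_0)\ge\tfrac34e^{-f_x(\theta)+\theta\mu-2\theta\sqrt\mu}\ge K^{-b-o(1)}.$$

Next we use a known convex-order comparison [12]. Let $\phi(j)=(n_0+1-j)_+$. For one survival indicator $Y$ and the sum $Z$ of the others,
$$\mathbb E\phi(Y+Z)=\mathbb E\phi(Z)+\mathbb E\big[Y(\phi(Z+1)-\phi(Z))\big].$$
Both factors in the last term are decreasing in $S_0$. By Harris's inequality, replacing $Y$ with an independent copy cannot increase the expectation. Replacing the indicators one at a time gives
$$(n_0+1)\,\mathbb P(Z_x\le n_0)\ge\mathbb P(Z^*_x\le n_0),$$
which proves (9).

Let $M$ count the users $x\in\mathcal X$ with $Z_x\le n_0$. Removing one user from $S_0$ lowers $M$ by at most $L^6N/K$. A counted user drops out only if the sole eraser of one of its slots is removed. So these decrements sum to at most $L^4M$. The Efron–Stein inequality gives
$$\operatorname{Var}M\le L^{10}(N/K)\,\mathbb EM=o\big((\mathbb EM)^2\big),$$
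because $\mathbb EM\ge NK^{-b-\delta-o(1)}$ and $b+\delta<1$.

Condition on $S_0$, reveal the uncounted users of $\mathcal X$, and delete all slots used by revealed active users. W.h.p. the remaining system has $\kappa\ge K^{1-b-\delta-o(1)}$, no erasures, and $\psi_x\le n_0\beta$. By (1), it satisfies (7). For Theorem 2(b), $h'\le h_0$ gives $h'\le1-b$.

This proves Theorems 1(b), 2(b), 2(c) and 3. ∎

## Appendix D: Proofs of the Sufficient Conditions

### A. The code and the estimation of interference

Fix $a,d>0$. Use $F=\lceil aL\rceil$ frames of $H=\lceil K/d\rceil$ slots. There are $M=K^{1+\bar h+o(1)}$ codewords, divided evenly into $G$ clusters, with $G/K\to\infty$.

A cluster has $Q$ *entries* in each frame, where $Q$ is a constant. Each entry is an independent uniform slot of that frame. A codeword consists of one entry of its cluster per frame, chosen by a fixed rule. Two codewords of a cluster share at most $\zeta F$ entries. The *plain code* has $G=M$, $Q=1$ and $\zeta=0$.

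Fix a set $S$ of $K$ distinct active codewords. Assume that each cluster has at most $r$ of them, with $r$ constant, and that only $o(K)$ share a cluster. Let $O_g$ be the set of slots used by active codewords outside cluster $g$.

Let $V_0,V_1$ be the channel followed by a fixed binary channel that the decoder simulates, possibly the identity. Let $I_V(d)$ be its mutual information, and put $\chi=\max_y|\ln(V_1(y)/V_0(y))|$.

**Lemma 4.** *Suppose that $aI_V(d)/d\ge\bar h+3\gamma$ and $\zeta\le\gamma/(9a\chi r)$, with $\gamma>0$. For every $\eta>0$, the decoder can compute sets $\hat O_g$ such that, w.h.p., every cluster $g$ has at most $\eta F$ entries in $\hat O_g\triangle O_g$.*

*Proof.* Fix a small $\eta_0>0$. For disjoint sets $A,E$ of codewords with $|A|=j$, put
$$i(A|E)=\sum_{t\text{ not used by }E}\ln\frac{V_{\mathbf 1[A\text{ uses }t]}(y_t)}{e^{-j/H}V_0(y_t)+(1-e^{-j/H})V_1(y_t)}.$$
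Call a $K$-set $\hat S$ *plausible* if it has at most $r$ codewords per cluster and $i(A|\hat S\setminus A)\ge j(\bar h+\gamma)L$ for all $A\subseteq\hat S$ with $j\ge\eta_0K$.

*1) The true set.* Shared entries affect $i(A|S\setminus A)$ by $o(KL)$. Its mean is therefore $FH(f(j/K)+o(1))$, where $f(s)=e^{-d(1-s)}I_V(ds)$.

We have $f(s)\ge sf(1)$. To see this, split a Poisson($d$) number of transmitters into $k$ independent equal parts and expand $f(1)$ by the chain rule. The terms are nondecreasing, and the last $l$ of them sum to $f(l/k)$.

The statistic depends on $O(KL)$ independent variables, each with bounded effect. Apply McDiarmid's inequality and a union bound over $2^K$ sets. W.h.p. $i(A|S\setminus A)\ge j(\bar h+2\gamma)L$ whenever $j\ge\eta_0K$. Exchanging $r$ codewords changes each statistic by $O(L)$. So for every $g$, some plausible set avoids $g$.

*2) Distant sets.* Let $A=\hat S\setminus S$ have size $j\ge\eta_0K$, and put $E=\hat S\cap S$. Condition on $y$ and on the entries of $S$.

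At most $2r\zeta Fj$ transmissions of $A$ use an entry shared with $S$ or with another member of $A$. Replace these by fresh uniform slots. This changes $i(A|E)$ by at most $4\chi r\zeta Fj\le\gamma jL/2$.

If each frame had a Poisson($j$) number of transmissions, we would have $\mathbb Ee^{i}=1$. That number equals $j$ with probability at least $1/(3\sqrt K)$. So the modified statistic has $\mathbb Ee^{i}\le(3\sqrt K)^F$. The probability that some such $\hat S$ is plausible is at most
$$\sum_{j\ge\eta_0K}2^K(eM/j)^j(3\sqrt K)^Fe^{-j(\bar h+\gamma/2)L}=o(1).$$

*3) One cluster.* Let $\hat O_g$ be the slots of the first plausible set, in a fixed order, that avoids $g$. By steps 1 and 2, w.h.p. every $\hat O_g\triangle O_g$ has at most $2\eta_0K$ slots per frame. This set depends only on $y$ and the entries of the other clusters.

If the users of $g$ stayed silent, the set would be independent of the entries of $g$. The probability that it is this small and still contains $\eta F$ entries of $g$ would be at most $2^{QF}(2\eta_0d)^{\eta F}$. Letting those users transmit multiplies any probability by at most $e^{\chi rF}$. For small $\eta_0$ the result is below $K^{-3}$, and a union bound over $g$ finishes the proof. ∎

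### B. Proofs of Theorems 1(a) and 2(a)

Use the plain code. If $h\le1$, take $M=N$. Otherwise take $M=\lceil K^2L\rceil$ and assign users evenly to codewords. W.h.p. the active users have distinct codewords, so it suffices to identify these codewords.

Suppose that, for some $\lambda\in(0,1)$,
$$e_\lambda:=-a\ln\big(1-e^{-d}(1-e^{-\beta(\lambda)})\big)>1+(1-\lambda)\bar h,\qquad aI(d)/d>\bar h.\tag{10}$$
Apply Lemma 4 with $V=W$. Declare $x$ active if its likelihood ratio on $x\setminus\hat O_x$ exceeds $M/K$.

W.h.p. every such ratio is within a factor $K^{O(\eta)}$ of the ratio $\ell$ on $x\setminus O_x$. The frames are independent. So $\mathbb E\ell^\lambda$ for inactive $x$, and $\mathbb E\ell^{\lambda-1}$ for active $x$, both equal $K^{-e_\lambda+o(1)}$. For small $\eta$, Markov's inequality gives
$$P_e\le o(1)+K^{1+(1-\lambda)\bar h-e_\lambda+O(\eta)+o(1)}\to0.$$

For Theorem 2(a), let $\lambda$ and $d$ attain $C(\bar h)$, and put $a=d(C(\bar h)+\xi/2)$. The first condition in (10) is immediate. The second follows from Lemma 1(d), since $1+(1-\lambda)\bar h\ge(2-\lambda)\bar h$. Two slots in different frames share a Binomial($M,H^{-2}$) number of codewords. W.h.p. this is at most $K^{o(1)}$ for all pairs, so the matrix is low-overlap.

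For Theorem 1(a), let $\lambda$ attain $D(\bar h)$, put $a=D(\bar h)+\xi/2$, and take $d$ small. As $d\to0$, we have $e_\lambda\to a\beta(\lambda)$ and $I(d)/d\to-\beta'(1)\ge\beta(\lambda)/(1-\lambda)$. So (10) holds.

In both cases, some realization of the random matrix has the stated properties. ∎

### C. Proof of Theorem 4

Put $\bar p=1-q_{01}$, $\theta_0=\ln(1/q_{01})$ and $\Phi_0=\Phi(\theta_0)$. Let $d$ attain $\Phi_0$, and put
$$\psi_0=-\ln(1-\bar pe^{-d})=\Phi_0/d,\qquad k=q_{01}\theta_0/\bar p\in(0,1).$$
Write $\Lambda=\ln(1/q_{10})$ and $\tau=(\ln\Lambda)/\Lambda$.

*1) A lower bound on $C(1)$.* With $\mu=1-\lambda$, the definition of $\beta$ gives
$$1-e^{-\beta(\lambda)}\le\bar p\,(1-e^{-\mu\Lambda}-k\mu+2q_{10}).$$
For small $q_{10}$, the bracket is below 1 for all $\mu$. By the last statement of Lemma 1(a),
$$\Phi_0C(1)\ge\min_\mu\big[1+(1+k)\mu+e^{-\mu\Lambda}-2q_{10}\big]\ge1+(1+k)\tau-2q_{10}.$$
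Take
$$a=\big(1+(1+3k/4)\tau\big)/\psi_0.$$
Then $T/(KL)\to a/d$, and $a/d<C(1)$ for small $q_{10}$.

*2) Parameters.* Put $\alpha=1+k/4$. Use $G=\lceil K^\alpha\rceil$ clusters of $\lceil K^{2-\alpha}L\rceil$ codewords each. Assign users to codewords independently and uniformly, and fix an integer $r>4/k$. W.h.p. the active codewords are distinct, no cluster has more than $r$ of them, and at most $K^{2-\alpha}L$ of them share a cluster.

At $q_{10}=0$, the ratio $I(d)/\bar p$ is nondecreasing in $\bar p$ and concave in $e^{-d}$. At $\bar p=0.9$ it exceeds $0.53$ for both $e^{-d}=1/e$ and $e^{-d}=1/2$. Thus $I(d)>\bar p\ln^22\ge\Phi_0$.

Let the decoder form $V$ by turning each output 0 into 1 with a small fixed probability. The first hypothesis of Lemma 4 then holds with a fixed $\gamma>0$, and $\chi$ stays bounded as $q_{10}\to0$.

Put $\epsilon(f)=f\psi_0+f\ln(e/f)$. Choose $\zeta>0$ small enough for Lemma 4, with $2r\zeta\le\frac12$ and $\epsilon(2r\zeta)<k\psi_0/8$. Two random words in $\{1,\dots,Q\}^F$ agree in more than $\zeta F$ places with probability at most $2^FQ^{-\zeta F}$. So a suitable rule for the codewords exists when $Q$ is a large constant.

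Neither $\zeta$ nor $Q$ depends on $q_{10}$. Now take $q_{10}$ small, and put $\eta=\Lambda^{-2}$ and $t=(1+k/2)L/\Lambda$.

*3) Three events.* Each of the following holds w.h.p.

(i) Every cluster has at most $t$ idle slots with output 1, and at most one frame in which two of its entries coincide. For one cluster, the failure probabilities are at most
$$(eQFq_{10}/t)^t=K^{-(1+k/2)(1-O(\tau))}\quad\text{and}\quad K^{-2+o(1)}.$$
Both are $o(1/G)$.

For an active codeword $x$ in cluster $g$, let $Y_x$ count its slots outside $O_g$ with output 1. It dominates a Binomial($F,\bar pe^{-d}-o(1)$) variable. So for $f\le\frac12$,
$$\mathbb P(Y_x\le fF)\le K^{-a(\psi_0-\epsilon(f))+o(1)}.$$

(ii) Every active $x$ has $Y_x>t+3\eta F$. Here $a\epsilon(f)=(1+k/2)\tau+O(1/\Lambda)$, so $a(\psi_0-\epsilon(f))>1$ for large $\Lambda$.

(iii) Every active $x$ that shares its cluster has $Y_x>t+3\eta F+r\zeta F$. Here $f\le2r\zeta$ for large $\Lambda$. The failure probability is at most $K^{-1+k/8+o(1)}$, and there are at most $K^{1-k/4}L$ such codewords.

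*4) Decoding.* Let $\Pi_g$ be the set of entries of $g$ that lie outside $\hat O_g$ and have output 1. The decoder finds a smallest set of codewords of $g$ that covers all but at most $t+2\eta F$ entries of $\Pi_g$. By (i) and Lemma 4, the set of active codewords of $g$ qualifies.

- If $g$ has no active codeword, the empty set is found.
- If $g$ has one, the empty set fails by (ii). So a single codeword is found, though possibly the wrong one.
- If $g$ has several, any $r$ other codewords cover at most $r\zeta F$ entries of an active $x$. By (iii), exactly the active codewords are found.

When one codeword is found, all users of the cluster form one block. When several are found, the users of each found codeword form a block. The remaining users are inactive and may be placed anywhere. The result is a valid partition. ∎
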